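# The Price of Unknown Variance Functions in Clustering Curves

Claude

*Autonomous unpublished manuscript*

We ask how many more curves must be misclustered when each curve has its own unknown variance function than when these functions are given. Consider two clusters with fixed continuous mean functions, observed at $m$ equally spaced times. The errors are independent and Gaussian, and their variance functions are Hölder of order $\alpha\le 1$ with values in $[a,b]$. The *price* is the minimax logarithm of the ratio of the expected misclustering rate to that of an oracle who knows all means and variances. If the mean functions never differ by more than $\sqrt{2a}$, and there are at least $m^{2/3}$ curves, the price is of exact order $m^{1/(2\alpha+1)}$. If they differ by more anywhere, it is of order $m$. The oracle's error exponent is then unattainable, although every variance function can be estimated consistently. We find the constant of this linear loss in closed form in the limit of a large Hölder constant. The upper bounds come from a polynomial-time procedure that knows neither the means nor the smoothness, and they extend to any fixed number of clusters.

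Key words and phrases: clustering multiple curves, heteroscedastic regression, misclustering rate, error exponent, competitive minimax, phase transition.

## 1 Introduction

This paper determines what is lost, in clustering curves, by not knowing when each curve is noisy. Serban (2008) extended the method of Serban and Wasserman (2005) so that each curve has its own unknown variance function. She showed that a consistent estimator of this function lets the *estimate* of a curve approach an oracle estimate. The estimates are then clustered by Euclidean distance and judged by their misclustering rate.

We ask whether the *clustering* can approach an oracle as well. An oracle who knows the variances weights each observation by its precision, and its error probability decays exponentially in the number $m$ of time points. Each variance function can be estimated from its own curve (see, for example, Fan and Yao (1998)), so one may expect estimated weights to give the same exponent.

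The answer depends on the signal-to-noise ratio at a single time point. For two clusters with Gaussian errors and Hölder variance functions, the oracle's exponent is uniformly attainable if and only if the gap between the means never exceeds $\sqrt2$ times the smallest admissible standard deviation. Up to and including this threshold, and with enough curves, the logarithm of the best error ratio has order $m^{1/(2\alpha+1)}$. Above it, the order is $m$, even if every curve is known to have one of two given smooth variance functions. We also find the largest pointwise exponent that can be guaranteed at all noise levels while matching the oracle below the threshold. It grows only logarithmically in the signal-to-noise ratio.

Sharp misclustering exponents are known when the members of a cluster share one noise distribution. See Lu and Zhou (2016) and Löffler, Zhang and Zhou (2021) for isotropic Gaussian noise, Chen and Zhang (2021) for unknown covariance matrices, and Dreveton et al. (2024) for other families. In the regimes they study, unknown parameters cost nothing in the exponent. Huang and Gu (2025) find a gap from the oracle when the dimension is too high for the cluster covariances to be estimated. Qing (2026) gives each observation its own scale and studies exact recovery by a spectral method. By comparison, our nuisance parameter is a function that belongs to a single curve, and the gap occurs although this function is estimable.

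Our criterion is a version of the competitive minimax criterion of Feder and Merhav (2002). We take from them the idea of tilting a generalized likelihood by the exponent one wishes to attain. They also give a general condition for attainability in parametric testing, and Huleihel, Weinberger and Merhav (2016) exhibit unattainable exponents in erasure decoding. To our knowledge, the threshold, the nonparametric order of the price and the closed forms below are new.

## 2 Model

We observe
$$Y_{ij}=s_{z_i}(t_j)+v_i(t_j)^{1/2}\xi_{ij},\qquad t_j=j/m,\quad i=1,\dots,N,\quad j=1,\dots,m, \tag{1}$$
with independent $N(0,1)$ errors $\xi_{ij}$. The cluster means $s_1,\dots,s_K$ are fixed, distinct, continuous functions on $[0,1]$. Every cluster contains at least $\beta N$ curves, where $0<\beta\le 1/(K+1)$. As in the synthetic example of Serban (2008), the curves in a cluster share a mean function but need not share a variance function.

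For $0<a<b$, $0<\alpha\le1$ and $L>0$, we assume that every $v_i$ belongs to
$$\mathcal V=\{v:[0,1]\to[a,b]:\ |v(t)-v(t')|\le L|t-t'|^\alpha\}.$$
Write $\Delta_{kl}=s_k-s_l$ and $D=\max_{k,l}\sup_t|\Delta_{kl}(t)|$. When $K=2$ we write $\Delta$ for $\Delta_{12}$.

Limits are taken as $m\to\infty$ with $N=N_m\to\infty$, and inequalities are asserted for large $m$ and $N$. The positive constants $c,C$ may change from line to line. They do not depend on $m$, $N$, the labels or the $v_i$.

The *misclustering rate* $\eta$ is the fraction of pairs of curves that are wrongly joined or wrongly separated, that is, one minus the index of Rand (1971). If $n$ curves are mislabelled, then $\eta\le 2n/N$.

An *exponent function* is a Lipschitz function $g:[0,\infty)\to\mathbb R$. We set
$$T_g(\Delta,v)=\sum_{j=1}^m g\big(\Delta(t_j)^2/v(t_j)\big),\qquad g_0(u)=u/8 .$$

The oracle knows the means and the $v_i$, and assigns each curve to the nearest mean in the precision-weighted norm. For $K=2$, its error probability on a curve with variance function $v$ is $p(v)=\Phi\big(-\sqrt{2T_{g_0}(\Delta,v)}\big)$. Hence
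$$c\,m^{-1/2}\exp\{-T_{g_0}(\Delta,v)\}\le p(v)\le \exp\{-T_{g_0}(\Delta,v)\}. \tag{2}$$
A pair is misjudged when exactly one of its curves is mislabelled. The oracle's expected misclustering rate therefore lies between $\bar p$ and $2\bar p$, where $\bar p=N^{-1}\sum_i p(v_i)$.

For $K=2$, define the *price* and the *price relative to $g$* by
$$R_m=\inf\sup\ \log\frac{\mathbb E\eta}{\mathbb E\eta_{\rm oracle}},\qquad 
R_m(g)=\inf\sup\ \log\frac{\mathbb E\eta}{N^{-1}\sum_i\exp\{-T_g(\Delta,v_i)\}} .$$
The supremum is over admissible labels and $v_1,\dots,v_N\in\mathcal V$. The infimum is over all clustering procedures, including those that know $s_1$ and $s_2$. By (2),
$$R_m=R_m(g_0)+O(\log m). \tag{3}$$

## 3 Two Variance Levels

The threshold comes from a calculation at one time point. Let $\phi_v$ be the $N(0,v)$ density. The Bhattacharyya distance between $N(0,v)$ and $N(d,w)$ is
$$B(d;v,w)=-\log\int\sqrt{\phi_v(y)\phi_w(y-d)}\,dy=\frac{d^2}{4(v+w)}+\frac12\log\frac{v+w}{2\sqrt{vw}} .$$
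A procedure that does not know the variances must distinguish one cluster with variance $v$ from the other with variance $w$. The amount by which the target exponents exceed this distance is
$$H_g(d;v,w)=\frac{g(d^2/v)+g(d^2/w)}2-B(d;v,w),\qquad \kappa_g(d)=\max_{v,w\in[a,b]}H_g(d;v,w).$$

Put $\varepsilon=(w-v)/(w+v)$. For the oracle's exponent,
$$H_{g_0}(d;v,w)=\frac{\varepsilon^2}{16}\Big(\frac{d^2}v+\frac{d^2}w\Big)+\frac14\log(1-\varepsilon^2). \tag{4}$$
The first term is the information about the mean that is lost by confusing $v$ with $w$. The second reflects how easily the two variances are told apart. Since $\log(1-\varepsilon^2)\le-\varepsilon^2$, with equality to second order, the two terms balance at $d^2/v=2$.

For $v\le w$, we can rewrite (4) as
$$H_{g_0}(d;v,w)=\psi(d^2/v,\varepsilon),\qquad \psi(u,\varepsilon)=\frac{u\,\varepsilon^2}{8(1+\varepsilon)}+\frac14\log(1-\varepsilon^2). \tag{5}$$
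On $0<\varepsilon<1$, the derivative of $\psi$ in $\varepsilon$ has the sign of $u(2+\varepsilon)(1-\varepsilon)-4(1+\varepsilon)$, which decreases in $\varepsilon$. So $\psi(u,\cdot)$ increases up to
$$\varepsilon(u)=\begin{cases}0,&u\le2,\\[2pt] \dfrac{\sqrt{9u^2-8u+16}-u-4}{2u},&u>2,\end{cases} \tag{6}$$
and decreases afterwards. We write $\psi(u)=\psi(u,\varepsilon(u))$ for the maximum.

## 4 Clustering

The procedure has three steps. Its inputs are $K$, $a$, $b$ and an exponent function $g$.

First, we estimate the means. Let $\hat Y$ be the best rank-$K$ approximation of the $N\times m$ data matrix $Y$. Choose the $K$ rows of $\hat Y$ that minimize the sum of squared distances from each row to the nearest chosen row, and group the rows accordingly. Let $\hat s_k\in\mathbb R^m$ be the average of the original curves in group $k$. This is a standard spectral start; see Kumar and Kannan (2010).

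Second, we form a dictionary of variance functions. For $1\le J,q\le m$, divide $(0,1]$ into $J$ equal blocks and take $q+1$ equally spaced levels from $a$ to $b$. Let $\mathcal G_{J,q}$ contain the vectors that take one level on each block and move by at most one level between adjacent blocks. Let $\mathcal G$ be the disjoint union of these sets. Following the complexity penalties of Barron and Cover (1991), set
$$\mathrm{pen}(w)=J\log3+\log(q+1)+2\log m,\qquad w\in\mathcal G_{J,q}.$$
Then $\sum_{w\in\mathcal G}\exp\{-\mathrm{pen}(w)\}\le1$.

Finally, for each curve $y$ and each $k\ne l$, we compute
$$S_{kl}(y)=\max_{w\in\mathcal G}\Big\{\sum_{j=1}^m\Big[\log\phi_{w_j}(y_j-\hat s_{kj})+g\Big(\frac{(\hat s_{kj}-\hat s_{lj})^2}{w_j}\Big)\Big]-2\,\mathrm{pen}(w)\Big\}. \tag{7}$$
We set $\hat z_i=k$ if $S_{kl}(Y_i)>S_{lk}(Y_i)$ for all $l\neq k$. If there is no such $k$, the label is arbitrary. For each $(J,q)$ the maximum is found by dynamic programming over the blocks, so the running time is polynomial in $N$ and $m$ for fixed $K$.

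For $g=g_0$, the tilt in (7) subtracts $(\hat s_{kj}-\hat s_{lj})^2/4$ from every squared residual. A curve that is hard to classify lies midway between two means, and this is the amount by which its residuals overstate its variance.

Our first result bounds the error on each curve.

**Theorem 1** *Under model (1), the estimated clusters can be relabelled so that the following bounds hold for every $i$, with $k=z_i$.*

*(a) For any exponent function $g$,*
$$\mathbb P(\hat z_i\ne z_i)\le\sum_{l\ne k}\exp\Big\{-T_g(\Delta_{kl},v_i)+\sum_{j=1}^m\kappa_g(\Delta_{kl}(t_j))+C\Big(m^{1/(\alpha+1)}+\frac m{\sqrt N}\Big)\Big\}.$$

*(b) If $g=g_0$ and $D^2\le2a$, then*
$$\mathbb P(\hat z_i\ne z_i)\le\sum_{l\ne k}\exp\Big\{-T_{g_0}(\Delta_{kl},v_i)+C\Big(m^{1/(2\alpha+1)}+\frac mN\Big)\Big\}.$$

For any $K$, the oracle errs whenever some other mean is nearer. By (2), part (b) therefore compares the procedure with the oracle curve by curve. All proofs are given in the Appendix.

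## 5 Optimality

The next theorem is our main result. The price has two possible orders, and the critical case belongs to the smaller one.

**Theorem 2** *Let $K=2$.*

*(a) If $D^2\le 2a$, then $R_m=o(m)$. If in addition $N\ge m^{2\alpha/(2\alpha+1)}$, then*
$$c\,m^{1/(2\alpha+1)}\le R_m\le C\,m^{1/(2\alpha+1)} .$$

*(b) If $D^2>2a$, then*
$$c\,m\le R_m\le C\,m .$$
*The lower bound still holds when $\mathcal V$ is replaced by a suitable known pair of infinitely differentiable functions in $\mathcal V$. The pair can be chosen arbitrarily close to a constant.*

*The upper bounds are attained by the procedure of Section 4 with $g=g_0$.*

The linear term can be identified for every exponent function once the Hölder constant is allowed to be large.

**Theorem 3** *Let $K=2$ and let $g$ be an exponent function. For every $L$,*
$$\limsup_{m}\frac{R_m(g)}m\le\int_0^1\kappa_g(\Delta(t))\,dt ,$$
*and the procedure of Section 4 attains this bound. Moreover,*
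$$\lim_{L\to\infty}\liminf_m\frac{R_m(g)}m=\int_0^1\kappa_g(\Delta(t))\,dt .$$

**Corollary 1** *Let $K=2$ and $\rho(t)=\Delta(t)^2/a$. As $L\to\infty$, both $\liminf_m R_m/m$ and $\limsup_m R_m/m$ converge to*
$$\int_0^1\psi\Big(\rho(t),\ \min\Big\{\varepsilon(\rho(t)),\frac{b-a}{b+a}\Big\}\Big)\,dt .$$
*The integrand is zero for $\rho\le2$ and is asymptotic to $(\rho-2)^3/216$ as $\rho\downarrow2$.*

When $D^2>2a$, one may prefer to keep the oracle's exponent on the noisy curves and accept the loss on the quiet ones. There is a best pointwise way to do so. Define
$$g_*(u)=u/8-2\psi(u).$$

**Corollary 2** *The function $g_*$ is Lipschitz, equals $u/8$ on $[0,2]$, and satisfies $g_*(u)=\frac12\log u+O(1)$ as $u\to\infty$.*

*(a) For all $K$, $a$ and $b$, the procedure with $g=g_*$ satisfies, uniformly in $i$, the labels and the variance functions,*
$$\mathbb P(\hat z_i\ne z_i)\le\sum_{l\ne z_i}\exp\{-T_{g_*}(\Delta_{z_il},v_i)+o(m)\}.$$

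*(b) Suppose that an exponent function $g$ equals $u/8$ on $[0,2]$, and that $\limsup_m R_m(g)/m\le0$ for all choices of $s_1,s_2,a,b,L$. Then $g\le g_*$.*

Thus one procedure has the oracle's exponent on every curve with $\Delta_{z_il}^2\le2v_i$ pointwise for all $l$, however conservative the bounds $a$ and $b$ are.

## 6 Synthetic Example

The loss can be computed exactly in a small example with step variances. Take two known means with constant difference $\Delta$. Each curve has variance $\sigma^2$ on one half of $[0,1]$ and $4\sigma^2$ on the other half, in unknown order. Put $u=\Delta^2/\sigma^2$.

The oracle's exponent per time point is $5u/64$. Assigning a curve to the nearest mean in Euclidean distance gives $u/20$. The best worst-case exponent is
$$\min\Big\{\frac{5u}{64},\ \frac u{20}+\frac12\log\frac54\Big\}. \tag{8}$$
The second entry is $B(\Delta;\sigma^2,4\sigma^2)$. No rule does better than (8), by (2) and Lemma 4 below. The scores (7) attain it when they use $g_0$, the true means and the dictionary of these two variance functions. This follows from (10) below, with $x$ equal to the true variance function.

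| $u$ | 1 | 2 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| Oracle | 0.078 | 0.156 | 0.313 | 1.250 | 5.000 |
| Best possible | 0.078 | 0.156 | 0.312 | 0.912 | 3.312 |
| Euclidean | 0.050 | 0.100 | 0.200 | 0.800 | 3.200 |

For weak signals, the whole advantage of the oracle over Euclidean distance can be recovered. For strong signals, that advantage grows without bound, while the recoverable part stays at $\frac12\log\frac54\approx0.112$.

## 7 Discussion

Consistent variance estimation does not by itself give oracle clustering. Misclustering is a rare event, and it can occur together with a misleading variance estimate. Above the threshold, the two events together are cheaper on the exponential scale than a mistake of the oracle.

Our results have several restrictions. The constant $\sqrt2$ is derived for independent Gaussian errors. The lower bounds concern two clusters, and the constant of the linear loss is identified only as $L\to\infty$. Corollary 2 compares only guarantees that are sums of a function of the local signal-to-noise ratio. Finally, clustering by correlation allows each curve its own level and amplitude. We have not determined the threshold with these additional parameters.

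## Appendix

We identify a function with its vector of values at $t_1,\dots,t_m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

**Proof of Theorem 1:** Let $\delta=1/m+1/N$, and let $\bar s_k$ be the average of the curves that truly belong to cluster $k$. We need two lemmas.

**Lemma 1** *Fix $A>0$. With probability at least $1-e^{-Am}$, after a relabelling, $\|\bar s_k\|\le C\sqrt m$ and $\|\hat s_k-\bar s_k\|\le C\delta\sqrt m$ for all $k$.*

**Proof of Lemma 1:** Write $Y=\Theta+\Xi$ with $\Theta=\mathbb EY$. The entries of $\Xi$ are independent centred Gaussians with variances at most $b$. By Vershynin (2018, Theorem 4.4.5), $\|\Xi\|\le C\sqrt b(\sqrt N+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. We may therefore work on the event
$$\|\Xi\|^2\le C(m+N)=CmN\delta .$$
On this event $\|\bar s_k-s_k\|\le\|\Xi\|/\sqrt{\beta N}\le C\sqrt m$, which proves the first bound.

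The matrix $\hat Y-\Theta$ has rank at most $2K$ and norm at most $2\|\Xi\|$. Hence $\|\hat Y-\Theta\|_F^2\le8K\|\Xi\|^2$.

Let $\tilde\Theta$ replace each row of $\hat Y$ by its nearest chosen row. Choosing one row uniformly from each true cluster has expected cost at most twice the within-cluster sum of squares of $\hat Y$. Therefore $\|\tilde\Theta-\hat Y\|_F^2\le2\|\hat Y-\Theta\|_F^2$, and $\|\tilde\Theta-\Theta\|_F^2\le CmN\delta$.

Open balls of radius $c\sqrt m$ about the $s_k$ are disjoint. All but $CN\delta<\beta N/2$ rows of $\tilde\Theta$ lie in the ball of their true cluster. Each ball thus contains exactly one chosen row. After relabelling, at most $CN\delta$ curves are in the wrong group.

Now write $\hat s_k-\bar s_k=Y^\top\lambda$, where $\lambda$ is the difference between the uniform weights on the estimated and the true cluster. Then $\|\lambda\|_1\le C\delta$ and $\|\lambda\|^2\le C\delta/N$. Consequently,
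$$\|\Theta^\top\lambda\|+\|\Xi^\top\lambda\|\le C\delta\sqrt m+C\sqrt{mN\delta}\sqrt{\delta/N}\le C\delta\sqrt m.\qquad\square$$

**Lemma 2** *For $a\le v\le x\le b$, $w\in[a,b]$ and $|d|\le D$, define*
$$I=\log\int\phi_v(y)\Big(\frac{\phi_w(y-d)}{\phi_x(y)}\Big)^{1/2}dy,\qquad F_g(d;v,x,w)=I+g\Big(\frac{d^2}v\Big)+\frac{g(d^2/w)-g(d^2/x)}2 .$$
*Then $F_g\le\kappa_g(d)+C(x-v)$. If $d^2\le2a$, then $F_{g_0}\le C(x-v)^2$.*

**Proof of Lemma 2:** The integrand is a Gaussian function with precision $1/v-1/(2x)+1/(2w)\ge1/b$. So $I$ is smooth, with bounded derivatives on this compact domain. At $v=x$ we have $F_g=H_g(d;x,w)$. The first claim follows because $g$ is Lipschitz.

For the second claim, Taylor's formula in $v$ gives
$$F_{g_0}(d;v,x,w)\le H_{g_0}(d;x,w)+(v-x)G+C(x-v)^2,$$
where $G$ is the derivative in $v$ at $v=x$. At that point the normalized integrand is the density of
$$X\sim N\Big(\frac{dx}{x+w},\ \frac{2xw}{x+w}\Big).$$
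Put $r_x=2x-d^2\ge0$ and $r_w=2w-d^2\ge0$. Then
$$G=\frac{\mathbb EX^2-x}{2x^2}-\frac{d^2}{8x^2}=\frac{(w-x)\,[(2x+w)r_x+x\,r_w]}{8x^2(x+w)^2}.$$
Thus $|G|\le C|w-x|(r_x+r_w)$. On the other hand, (4) gives
$$H_{g_0}(d;x,w)\le-\frac1{16}\Big(\frac{w-x}{w+x}\Big)^2\Big(\frac{r_x}x+\frac{r_w}w\Big)\le-c\,(w-x)^2(r_x+r_w).$$
Both bounds contain the factor $r_x+r_w\le4b$. Maximizing the resulting quadratic in $|w-x|$ yields $H_{g_0}+(v-x)G\le C(x-v)^2$. $\square$

We return to the theorem. Fix $i$, and put $k=z_i$, $v=v_i$ and $A=D^2/(8a)$. Let $\tilde s_l$ be the average of the curves in true cluster $l$, with curve $i$ left out. Let $\tilde S$ denote the scores (7) with $\tilde s$ in place of $\hat s$.

With probability at least $1-2e^{-Am}$, the conclusion of Lemma 1 holds and $\|Y_i\|\le C\sqrt m$. On this event $\|\tilde s_l-\bar s_l\|\le C\sqrt m/N$, so $\|\tilde s_l-\hat s_l\|\le C\delta\sqrt m$. By the Cauchy–Schwarz inequality and the Lipschitz property of $g$, the expression maximized in (7) changes by at most $Cm\delta$, uniformly in $w$. Markov's inequality now gives
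$$\mathbb P(\hat z_i\ne k)\le2e^{-Am}+e^{Cm\delta}\sum_{l\ne k}\mathbb E\exp\{(\tilde S_{lk}(Y_i)-\tilde S_{kl}(Y_i))/2\}. \tag{9}$$

Take any $x\in\mathcal G$ with $x_j\ge v(t_j)$ for all $j$. Bound $\tilde S_{kl}$ below by its term at $x$, and bound the maximum in $\exp(\tilde S_{lk}/2)$ by a sum. Different time points are independent, so
$$\mathbb E\exp\{(\tilde S_{lk}-\tilde S_{kl})/2\}\le e^{\mathrm{pen}(x)}\sum_{w\in\mathcal G}e^{-\mathrm{pen}(w)}\prod_{j=1}^m\Psi_j(w). \tag{10}$$
Here, with $\tilde d_j=\tilde s_{lj}-\tilde s_{kj}$,
$$\Psi_j(w)=\mathbb E\Big[\Big(\frac{\phi_{w_j}(Y_{ij}-\tilde s_{lj})}{\phi_{x_j}(Y_{ij}-\tilde s_{kj})}\Big)^{1/2}\exp\Big\{\frac{g(\tilde d_j^2/w_j)-g(\tilde d_j^2/x_j)}2\Big\}\Big].$$

Let $d_j=\Delta_{lk}(t_j)$, and let $\zeta\in\mathbb R^2$ contain the errors of $\tilde s_{kj}$ and $\tilde s_{lj}$. This vector is centred Gaussian, is independent of $Y_{ij}$, and has variances at most $C/N$. Given $\zeta$, the expectation in $\Psi_j$ equals
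$$\exp\{F_g(d_j;v(t_j),x_j,w_j)-g(d_j^2/v(t_j))+r(\zeta)\}.$$
The Gaussian integral over $Y_{ij}$ contributes to $r$ a quadratic polynomial with bounded coefficients and no constant term. The tilt contributes another such polynomial if $g=g_0$, and at most $C(\|\zeta\|+\|\zeta\|^2)$ in general. Hence $\log\mathbb Ee^{r(\zeta)}\le C/N$ for $g=g_0$, and $\log\mathbb Ee^{r(\zeta)}\le C/\sqrt N$ for general $g$.

It remains to choose $x$. Let $J=\lceil m^{1/(\alpha+1)}\rceil$ in case (a) and $J=\lceil m^{1/(2\alpha+1)}\rceil$ in case (b). Let $q=\lfloor(b-a)J^\alpha/L\rfloor$. On each block, round the maximum of $v$ over the closed block up to the next level. Adjacent maxima differ by at most $LJ^{-\alpha}\le(b-a)/q$, so $x\in\mathcal G_{J,q}$. Moreover,
$$0\le x_j-v(t_j)\le CJ^{-\alpha},\qquad\mathrm{pen}(x)\le CJ .$$

By Lemma 2, the logarithm of (10) is at most
$$-T_g(\Delta_{kl},v)+\sum_j\kappa_g(d_j)+C(J+mJ^{-\alpha}+m/\sqrt N)$$
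in case (a), and at most
$$-T_{g_0}(\Delta_{kl},v)+C(J+mJ^{-2\alpha}+m/N)$$
in case (b). Since $\kappa_g(d)\ge g(d^2/v)-d^2/(8v)$ for every $v\in[a,b]$, both bounds exceed $-Am$. The first term of (9) is therefore absorbed, and the theorem follows. $\square$

**Proof of Theorem 2:** The upper bounds follow from Theorem 1, the inequality $\eta\le2n/N$, and (3).

For the lower bounds, let $p_{k,v}$ be the density of a curve with mean $s_k$ and variance function $v$. For a finitely supported prior $\Pi$ on $\mathcal V$, let $p_k^\Pi=\int p_{k,v}\,d\Pi(v)$.

**Lemma 3** *For every such prior,*
$$R_m(g)\ge\log\int\min(p_1^\Pi,p_2^\Pi)-\log\int e^{-T_g(\Delta,v)}\,d\Pi(v)-C .$$

**Proof of Lemma 3:** Fix $\lceil\beta N\rceil$ curves in each cluster. Give the remaining curves, of which there are at least $N/4$, independent uniform labels. Draw all the $v_i$ independently from $\Pi$.

Deciding whether a randomly labelled curve $i$ belongs with a fixed curve of cluster 1 is a test of $z_i$. The other curves are independent of $(z_i,Y_i)$, so this test errs with probability at least $\frac12\int\min(p_1^\Pi,p_2^\Pi)$. Such pairs form a fraction at least $\beta/2$ of all pairs. Finally, the supremum of a ratio is at least the ratio of the prior averages of its numerator and denominator. $\square$

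For positive densities $p_1,p_2$, let $\ell=\log(p_1/p_2)$, and let $Q$ be the probability with density proportional to $\sqrt{p_1p_2}$. We will use the identity
$$\int\min(p_1,p_2)=\Big(\int\sqrt{p_1p_2}\Big)\ \mathbb E_Q\,e^{-|\ell|/2}. \tag{11}$$

**Lemma 4** *With $\varepsilon=(w-v)/(w+v)$, define*
$$M(d;v,w)=\operatorname{artanh}\varepsilon-\varepsilon+\frac{d^2\varepsilon}{2(v+w)} .$$
*If $v,w:[0,1]\to[a,b]$ are piecewise continuous, then*
$$\liminf_m\frac1m\log\int\min(p_{1,v},p_{2,w})\ge-\int_0^1B(\Delta;v,w)\,dt-\frac12\Big|\int_0^1M(\Delta;v,w)\,dt\Big| .$$

**Proof of Lemma 4:** Apply (11). The affinity $\int\sqrt{p_{1,v}p_{2,w}}$ is $\exp(-\sum_jB)$. Under $Q$ the coordinates are independent Gaussians, with the means and variances found in the proof of Lemma 2. Substitution shows that the $j$th summand of $\ell$ has mean $M(\Delta(t_j);v(t_j),w(t_j))$ and bounded variance. By Jensen's inequality,
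$$\log\mathbb E_Qe^{-|\ell|/2}\ge-\tfrac12\mathbb E_Q|\ell|\ge-\tfrac12\Big|\sum_jM\Big|-C\sqrt m .$$
The Riemann sums converge to the stated integrals. $\square$

Let $\Pi$ be uniform on two functions $v,w\in\mathcal V$. Then $\min(p_1^\Pi,p_2^\Pi)\ge\frac12\min(p_{1,v},p_{2,w})$, and Lemmas 3 and 4 give
$$\liminf_m\frac{R_m(g)}m\ge\int H_g(\Delta;v,w)-\frac12\Big|\int M(\Delta;v,w)\Big|-\frac12\Big|\int\Big[g\Big(\frac{\Delta^2}v\Big)-g\Big(\frac{\Delta^2}w\Big)\Big]\Big| . \tag{12}$$

*Lower bound in (b).* Choose $v_0$ with $a<v_0<\min(b,D^2/2)$. Take a nonzero $C^\infty$ function $h$, supported where $\Delta^2>2v_0$, such that $\int h\Delta^2=0$. A combination of two disjoint bumps will do.

For small $\tau>0$, the functions $v=v_0(1-\tau h)$ and $w=v_0(1+\tau h)$ belong to $\mathcal V$, and $\varepsilon=\tau h$. By (4),
$$\int H_{g_0}(\Delta;v,w)=\frac{\tau^2}{8v_0}\int h^2(\Delta^2-2v_0)+O(\tau^4).$$
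For $g=g_0$, each of the other two integrals in (12) equals
$$\frac\tau{4v_0}\int h\Delta^2+O(\tau^3)=O(\tau^3).$$
The right side of (12) is thus positive for small $\tau$. Only the two functions $v$ and $w$ were used.

*Lower bound in (a).* We use a prior with many independent perturbations, none of which changes the oracle's exponent. Choose an interval on which $|\Delta|\ge D/2$. Let
$$n=\lceil A_0m^{2\alpha/(2\alpha+1)}\rceil,\qquad\tau=n^{-1/2},\qquad v_0=(a+b)/2,$$
where $A_0$ is a large constant. In the left half of the interval, place $n_0\asymp m/n$ disjoint blocks of $4n$ consecutive design points.

On block $r$, take two adjacent tent functions $h',h''$ of height one and base $2n/m$, with vertices at design points. Put $h_r=(h'-\theta h'')/4$, where $\theta\in[1/4,4]$ is chosen so that
$$\sum_jh_r(t_j)\Delta(t_j)^2=0. \tag{13}$$
Then $|h_r|\le1$, the Lipschitz constant of $h_r$ is at most $m/n$, and $cn\le\sum_jh_r(t_j)^2\le4n$.

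Let $\Pi$ be the law of
$$v_\omega=\frac{v_0}{1+\tau\sum_r\omega_rh_r},$$
where the $\omega_r$ are independent uniform signs. The Hölder constant of $v_\omega$ is at most $8v_0\tau(m/n)^\alpha\le8v_0A_0^{-\alpha-1/2}$. So $v_\omega\in\mathcal V$ when $A_0$ and then $m$ are large. By (13), $T_{g_0}(\Delta,v_\omega)$ equals $T:=T_{g_0}(\Delta,v_0)$ for every $\omega$.

Standardize the observations as
$$X_j=\frac{Y_j-(s_1(t_j)+s_2(t_j))/2}{\sqrt{v_0}},\qquad\mu_j=\frac{\Delta(t_j)}{2\sqrt{v_0}} .$$
The two clusters then have means $\pm\mu$, and $T=\sum_j\mu_j^2/2$. Fix a block, write $h_j=h_r(t_j)$, and let sums run over this block. Define
$$\Lambda=\sum\mu_jX_j,\qquad V=\tau\sum h_j\mu_jX_j,\qquad W=\frac12\sum\big[\operatorname{artanh}(\tau h_j)-\tau h_jX_j^2\big],$$
$$\gamma=\frac14\sum\log(1-\tau^2h_j^2),\qquad T_r=\frac12\sum\mu_j^2 .$$
Using (13) and averaging over $\omega_r$, the two mixture densities on the block, relative to the standard Gaussian law $P_0$, are
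$$\exp(\pm\Lambda-T_r+\gamma)\cosh(W\pm V).$$
Since $\cosh(W+V)\cosh(W-V)=\cosh^2W+\sinh^2V$, their affinity is $e^{-T_r}\nu_r$, where
$$\nu_r=e^\gamma\,\mathbb E_0\sqrt{\cosh^2W+\sinh^2V}.$$

The function $e^\gamma\cosh W$ is the density relative to $P_0$ of an equal mixture of two centred Gaussian laws, with precisions $1\pm\tau h_j$. It therefore has $P_0$-mean one, and
$$\nu_r-1=e^\gamma\,\mathbb E_0\Big[\sqrt{\cosh^2W+\sinh^2V}-\cosh W\Big].$$
Now $-C\le\gamma\le0$. Under $P_0$, the variable $V$ is centred Gaussian with variance in $[c,C]$. Also $\mathbb E_0W=O(n\tau^3)$ and $\operatorname{Var}_0W\le2$. For a large constant $C_1$, the event $\{|V|\ge1,\ |W|\le C_1\}$ thus has probability at least $c$. It follows that $\nu_r\ge1+c$. A point outside the blocks contributes the affinity $e^{-\mu_j^2/2}$, so
$$\int\sqrt{p_1^\Pi p_2^\Pi}\ge e^{-T}(1+c)^{n_0}. \tag{14}$$

We next bound the second factor in (11). Under $Q$, write $\ell=\ell_0+\sum_r\ell_r$ as a sum of independent terms, where $\ell_0$ comes from the points outside the blocks. The term $\ell_0$ is centred Gaussian. Its variance lies in $[cm,Cm]$, because the right half of the interval contains no block. On block $r$,
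$$\ell_r=2\Lambda+\log\frac{\cosh(W+V)}{\cosh(W-V)},\qquad|\ell_r|\le2|\Lambda|+2|V| .$$
This is an odd function of $X$, while $Q$ is symmetric. Hence $\mathbb E_Q\ell_r=0$.

The density of $Q$ on the block, relative to $P_0$, is at most $e^\gamma\cosh W+\cosh V$. The first summand is a mixture of centred Gaussian laws with variances at most 2. The second has bounded norm in $L_2(P_0)$. By the Cauchy–Schwarz inequality, $\mathbb E_Q\ell_r^2\le Cn$.

Therefore $|\sum_r\ell_r|\le C\sqrt m$ with $Q$-probability at least $1/2$. Conditioning on this sum and using the Gaussian density of $\ell_0$, we obtain $Q(|\ell|\le1)\ge cm^{-1/2}$. Combining this with (3), (11), (14) and Lemma 3 gives
$$R_m\ge c\,n_0-C\log m\ge c\,m^{1/(2\alpha+1)}.\qquad\square$$

**Proof of Theorem 3:** The upper bound follows from Theorem 1(a), since $\kappa_g$ is continuous.

For the lower bound, divide $[0,1]$ into $n$ equal intervals. In interval $r$, let $d_r$ be the value of $\Delta$ at the midpoint, and choose $(v_r,w_r)\in[a,b]^2$ maximizing $H_g(d_r;\cdot,\cdot)$. Define step functions by $(v,w)=(v_r,w_r)$ on the first half of the interval and $(v,w)=(w_r,v_r)$ on the second half.

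The function $H_g$ is symmetric in $(v,w)$, and the other two integrands in (12) are antisymmetric. By uniform continuity, the right side of (12) converges to $\int\kappa_g(\Delta)$ as $n\to\infty$.

Replace the jumps by linear interpolation on a set of arbitrarily small measure. This changes the three integrals arbitrarily little. The resulting functions are Lipschitz with values in $[a,b]$, so they belong to $\mathcal V$ for all large $L$. Inequality (12) completes the proof. $\square$

**Proof of Corollary 1:** For $v\le w$ in $[a,b]$, the ratio $\varepsilon$ ranges over $[0,(b-a)/(b+a)]$. For fixed $\varepsilon$, expression (5) is largest at $v=a$. By (6), the stated integrand is therefore $\kappa_{g_0}(\Delta(t))$. Now apply (3) and Theorem 3.

As $\rho\downarrow2$, we have $\varepsilon(\rho)\sim(\rho-2)/3$ and
$$\psi(\rho,\varepsilon)=(\rho-2)\varepsilon^2/8-\rho\,\varepsilon^3/8+O(\varepsilon^4).$$
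Substitution gives $(\rho-2)^3/216$ to leading order. $\square$

**Proof of Corollary 2:** The function $\psi(u)$ is a supremum of affine functions with slopes in $[0,1/16]$. It is nonnegative and vanishes on $[0,2]$. So $g_*$ is Lipschitz and equals $g_0$ on $[0,2]$.

For $v\le w$, equation (5) gives
$$H_{g_*}(d;v,w)=\psi(d^2/v,\varepsilon)-\psi(d^2/v)-\psi(d^2/w)\le0 .$$
Thus $\kappa_{g_*}\le0$, and (a) follows from Theorem 1(a).

Now let $u>2$ and $\varepsilon=\varepsilon(u)$. The equation that defines $\varepsilon(u)$ shows that
$$u':=u\,\frac{1-\varepsilon}{1+\varepsilon}=\frac4{2+\varepsilon}\in(4/3,\,2).$$
By (5), $\psi(u)=H_{g_0}(1;1/u,1/u')$. Consequently,
$$g_*(u)=2B(1;1/u,1/u')-\frac{u'}8=\frac{uu'}{2(u+u')}+\log\frac{u+u'}{2\sqrt{uu'}}-\frac{u'}8 ,$$
which is $\frac12\log u+O(1)$.

For (b), take $\Delta\equiv1$, $a=1/u$ and $b=1/u'$. The hypothesis and Theorem 3 imply $H_g(1;a,b)\le0$. Since $g(u')=u'/8$, this says that
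$$g(u)\le2B(1;a,b)-u'/8=g_*(u).\qquad\square$$
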